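\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\def\E{\mathbb E}\def\P{\mathbb P}
\def\calX{\mathcal X}\def\calA{\mathcal A}\def\calP{\mathcal P}
\def\calZ{\mathcal Z}\def\calO{\mathcal O}\def\calH{\mathcal H}
\def\Reg{\operatorname{Reg}}\def\neff{n_{\mathrm e}}

\begin{document}
\title{\bf Policy Transfer without a Value Model:\\
Minimax Rates for Offline Reinforcement Learning\\
under Bounded Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for transfer $Q$-learning require the target value function, or its
Bellman iterates, to lie within a simple correction of the source. We show
that no model for target values is needed. Suppose the target is a
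time-homogeneous process with discount factor $\gamma$ and densities at most
$C$, and that $n$ trajectories are logged with known action probabilities at
least $1/m$. Then the best greedy policy among $s$-sparse corrections of a
source estimate, in $q$ features, can be learned with regret
$\neff^{-1/2+o(1)}$, where $\neff=n/\{s\log(eq/s)\}$. No smoothness,
realizability, Bellman completeness or state coverage is assumed. The method
estimates a few early rewards by importance sampling and extrapolates them
with a linear program. For $C>1$ and $\gamma^2m>1$, we prove that the minimax
regret is
$\neff^{-1/2}(\gamma^2m)^{(1/2+o(1))\log\neff/\log\log\neff}$.
We also prove that, at high accuracy, the exact exponent of the horizon
$1/(1-\gamma)$ is $2\lfloor C\rfloor-1$. Both results hold for off-policy
evaluation as well.
\end{abstract}

\section{Introduction}

A clinic that has little data on a new patient population may hold extensive
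records on another. The two populations can differ greatly in prognosis and
still call for nearly the same treatments. The clinic would like to start from
the decision rule suggested by the old records and adjust it with the new
ones. Ideally, the amount of new data should depend only on the complexity of
that adjustment.

Transfer $Q$-learning achieves this when the \emph{values} of the tasks are
similar \citep{ChenChenJing,Luo}. In particular, \citet{Luo} fit target and
source $Q$-functions jointly in a sieve of dimension $q$. If the target
Bellman coefficients differ from a source aggregate in $s$ coordinates at
every iteration, the target contributes $\sqrt{s\log q/n}$ to their bound.
This hypothesis constrains much that is irrelevant to decisions. Adding an
irregular function of the state to the target $Q$-function changes no optimal
action, but it destroys both smoothness and sparsity.

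With one decision stage and known logging probabilities, this difficulty
disappears. Importance sampling evaluates every candidate rule without an
outcome model \citep{RobinsRitov,Kitagawa}. Over many stages, however, the
importance weight for the reward at time $t$ has variance of order $m^t$. When
$\gamma^2m>1$, balancing this variance against the truncation bias $\gamma^t$
gives the rate
\begin{equation}\label{eq:is}
n^{-\log(1/\gamma)/\log m}.
\end{equation}
For nine equally likely actions and $\gamma=0.9$, the exponent is below
$0.05$. The standard remedies for this curse of horizon model a value function
or a density ratio \citep{Liu2018,KallusUehara}. They therefore bring back an
assumption of the kind we wish to avoid.

We show that two conditions already assumed by \citet{Luo} suffice to overcome
\eqref{eq:is}: the transition kernel does not change with time, and it has a
bounded density. Under these conditions, the generating function of a policy's
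mean rewards is a ratio of two entire functions whose $j$th coefficients are
of size $j^{-j/2}e^{O(j)}$. About $\log n/\log\log n$ early rewards then
determine the whole discounted sum to accuracy $n^{-1/2}$. Over so few steps,
importance sampling costs only a factor $n^{o(1)}$.

Our procedure, Extrapolated Policy Transfer (EPT), turns this observation into
one small linear program per candidate policy. We prove three results.
Theorem~\ref{thm:upper} shows that EPT competes with the best sparse
correction of the source at a nearly parametric rate, for every discount
factor and on any state space. Theorem~\ref{thm:rate} shows that the remaining
factor $n^{o(1)}$ is unavoidable, and finds the leading constant in its
exponent. Theorem~\ref{thm:horizon} identifies the exact power of the horizon
at high accuracy. To our knowledge, these results are new even for evaluating
a single policy.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} sets up
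the problem, and Section~\ref{sec:ept} describes EPT. Section~\ref{sec:theory}
states the results, and Section~\ref{sec:conc} concludes. All proofs are in
Appendix~\ref{app}.

\section{Literature Review}\label{sec:lit}

\paragraph{Offline reinforcement learning.}
Per-decision importance sampling is due to \citet{Precup}.
\citet{KallusUehara} show that Markov structure permits root-$n$ evaluation
when the $Q$-function and a density ratio can be estimated well enough.
\citet{XieJiang} use a bounded transition density to learn from
$Q^*$-realizability alone. Under weaker coverage conditions, realizability is
not sufficient \citep{Foster,Jia}. For partially observed mixing processes,
\citet{HuWager} prove that truncated importance sampling is minimax optimal
for the average reward, with a polynomial rate slower than $n^{-1/2}$. Their
model places no bound on transition densities.

The closest method is that of \citet{Sekhari}. For episodic problems whose
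transition matrix has rank $d$, they estimate $O(d)$ early rewards by
importance sampling and extrapolate through the Cayley--Hamilton theorem. They
need $\widetilde O(H^{4d}m^{3d}\log|\Pi|/\varepsilon^2)$ episodes of length
$H$ to compete with a policy class $\Pi$, and they show that exponential
dependence on $d$ is necessary. The idea of extrapolating early rewards is
theirs. A kernel with bounded density generally has infinite rank, and its
best rank-$d$ approximation can have error of order $d^{-1/2}$. A reduction to
finite rank would thus cost $\exp\{\Omega(\varepsilon^{-2})\}$. We avoid this
reduction by using the determinant of \citet{Carleman}. Rational extrapolation
of the Neumann series of a known integral equation goes back at least to
\citet{Chisholm}.

\paragraph{Transfer learning.}
Sparse correction of a source fit is a standard device in regression
\citep{Bastani,LiCaiLi}. In classification, \citet{CaiWei} study transfer
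between tasks that share a Bayes rule but have different regression functions.
Our notion of similarity combines these two views: the correction is sparse,
and only the decisions it produces are required to be good.

\paragraph{Transfer learning for reinforcement learning.}
\citet{Chai}, \citet{ChenChenJing} and \citet{Luo} transfer information
through Bellman regressions, so their bounds involve an approximation
condition on the target. Advantage learning instead models differences between
actions \citep{Murphy,Robins2004}. Its recent Markov versions
\citep{Shi,CaoZhou} use a correct model for those differences together with
estimated nuisance functions. We model neither the values nor their
differences.

\section{Methodology}\label{sec:method}

\subsection{Statistical Formulation}

The target is a time-homogeneous Markov decision process (MDP) with a standard
Borel state space $\calX$, a finite action set $\calA$, and discount factor
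$\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. Given the past and
$(X_t,A_t)=(x,a)$, the reward $R_t\in[0,1]$ has mean $r(x,a)$, and $X_{t+1}$
has density $\rho(\cdot\mid x,a)$. The initial state has density $\nu$.
Densities are taken with respect to a probability measure $\lambda$, which
need not be known.

For a stationary deterministic policy $\pi$, let
\[
\mu_t^\pi=\E_\pi R_t,\qquad v^\pi=\sum_{t\ge0}\gamma^t\mu_t^\pi .
\]
The optimal value and action-value function of the target are $v^*$ and
$Q^{*(0)}$.

\subsection{Target and Source Data}

The target data are $n$ independent trajectories with $T$ transitions each,
generated by a behavior policy $b$. There are also $K$ source tasks with
optimal action-value functions $Q^{*(k)}$. As in \citet{Luo}, we combine them
into a weighted aggregate $\overline Q=\sum_kw_kQ^{*(k)}$. Let $\widehat Q$ be
any estimate of $\overline Q$ that is independent of the target data. We
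condition on $\widehat Q$ throughout.

\subsection{Similarity of Decisions}

Let $\xi:\calX\times\calA\to\mathbb R^q$ be any measurable feature map, and
let $1\le s\le q$. Breaking ties in favor of the smallest action, define
\[
\pi_\delta(x)=\arg\max_a\{\widehat Q(x,a)+\xi(x,a)^\top\delta\},
\qquad
\Pi=\{\pi_\delta:\|\delta\|_0\le s\}.
\]
The value loss of a policy splits as
\[
v^*-v^\pi=\mathcal E+\Reg(\pi),\qquad
\mathcal E=v^*-\sup_{\pi'\in\Pi}v^{\pi'},\qquad
\Reg(\pi)=\sup_{\pi'\in\Pi}v^{\pi'}-v^\pi .
\]
The quantity $\mathcal E$ is our measure of task discrepancy. It vanishes
whenever some sparse correction selects optimal actions. Our bounds on $\Reg$
hold whatever its size. The following lemma gives one setting in which it is
small.

\begin{lemma}[Arbitrary baselines and scales]\label{lem:sim}
Suppose $\nu$ and $\rho$ are at most $C$, and
\[
Q^{*(0)}(x,a)=u(x)+g(x)\{\overline Q(x,a)+\xi(x,a)^\top\delta\},
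\]
where $\|\delta\|_0\le s$, $u$ is arbitrary, and $0\le g\le\bar g$. Then
$\mathcal E\le2C\bar gH\zeta$, where
$\zeta=\int\max_a|\widehat Q-\overline Q|(x,a)\,\lambda(dx)$.
\end{lemma}

\section{Extrapolated Policy Transfer}\label{sec:ept}

\subsection{Estimating the Early Rewards}

Let $C\ge1$ bound the densities, and let $1/m$ bound the logging probabilities
from below. Put
\[
\ell_0=s\log(eq/s),\qquad \neff=n/\ell_0,\qquad
L=\min\Bigl\{l\in\mathbb N:\ l\ge22C,\ \Bigl(\frac{l}{11C}\Bigr)^l\ge\neff\Bigr\}.
\]
For fixed $C$,
\begin{equation}\label{eq:L}
L=(1+o(1))\frac{\log\neff}{\log\log\neff}\qquad\text{as }\neff\to\infty .
\end{equation}
EPT uses only the first $L$ steps of each trajectory. For $0\le t<L$, set
\begin{equation}\label{eq:muhat}
\widehat\mu_t^\pi=\min\Bigl\{1,\ \frac1n\sum_{i=1}^nR_{i,t}
\prod_{j=0}^t\frac{\mathbf 1\{A_{i,j}=\pi(X_{i,j})\}}{b(A_{i,j}\mid X_{i,j})}\Bigr\}.
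\end{equation}
With $\mu_{-1}^\pi=\widehat\mu_{-1}^\pi=0$, define
\[
G^\pi(z)=\sum_{t\ge0}(\mu_t^\pi-\mu_{t-1}^\pi)z^t,\qquad
\widehat G^\pi(z)=\sum_{t<L}(\widehat\mu_t^\pi-\widehat\mu_{t-1}^\pi)z^t .
\]
Then $v^\pi=HG^\pi(\gamma)$. The task is to recover $G^\pi(\gamma)$ from $L$
noisy Taylor coefficients.

\subsection{Regularized Rational Extrapolation}

For a power series $F=\sum_jF_jz^j$, let $\|F\|_L=\sum_{j<L}\gamma^j|F_j|$.
This seminorm is submultiplicative. Define
\begin{gather*}
\alpha_0=1,\qquad \alpha_j=(eC/j)^{j/2}\quad(j\ge1),\qquad
B=\sum_{j\ge0}\alpha_j\gamma^j,\\
\ell=1+\ell_0+s\log(enLm^2/s),\qquad
\tau=12\sqrt{m\ell/n}\,\sum_{t<L}(\gamma\sqrt m)^t .
\end{gather*}
For each policy, we optimize over a scalar $\sigma\ge0$ and real polynomials
$U,W$ of degree less than $L$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad&\|U\widehat G^\pi-W\|_L+B\tau\sigma\\
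\text{subject to}\quad&U(\gamma)=1,\quad |U_j|\le\sigma\alpha_j,\quad
|W_j|\le2\sqrt C\,\sigma\alpha_j\quad(j<L).
\end{aligned}
\end{equation}
The first term makes $W/U$ reproduce the early rewards. The penalty favors a
numerator and denominator with rapidly decaying coefficients. This is a linear
program in $O(L)$ variables. It is feasible and bounded below, so it has a
solution. The estimate $\widehat v^\pi$ is $HW(\gamma)$, clipped to $[0,H]$.

\begin{algorithm}[ht]
\caption{Extrapolated Policy Transfer}\label{alg}
\begin{algorithmic}[1]
\Require Target trajectories, logging probabilities, $\widehat Q$, $\xi$, and $s,C,m,\gamma$.
\For{each pattern of actions that a policy $\pi\in\Pi$ takes on $\{X_{i,t}:t<L\}$}
\State Compute $\widehat\mu_0^\pi,\dots,\widehat\mu_{L-1}^\pi$ from \eqref{eq:muhat}.
\State Solve \eqref{eq:lp} and record $\widehat v^\pi$.
\EndFor
\State \Return $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat v^\pi$.
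\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Regularity Conditions}

\begin{assumption}\label{ass}
\textup{(i)} \textbf{Bounded densities.} $\nu(x')\le C$ and
$\rho(x'\mid x,a)\le C$ for all $x,a,x'$.
\textup{(ii)} \textbf{Known randomization.} The behavior policy is known, and
$b(a\mid x)\ge1/m$ for all $x,a$.
\end{assumption}

Part (i) follows from the density and H\"older conditions of \citet{Luo}, with
$\lambda$ the normalized Lebesgue measure. They do not need part (ii). Some
knowledge of $b$ is necessary once the rewards are unrestricted, even with a
single stage \citep{RobinsRitov}.

Below, $A_C$ and $c_C$ denote positive constants that depend only on $C$. Let
$\varrho_\pi$ be the spectral radius of the transition operator of $\pi$ on
$L_2(\lambda)$ modulo constants. We always have $\varrho_\pi\le1$, and
equality is allowed.

\begin{lemma}[Factorization of the reward series]\label{lem:factor}
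Under Assumption~\ref{ass}(i), for every $\pi$ there are entire functions
$D^\pi,N^\pi$ with real coefficients such that $N^\pi=D^\pi G^\pi$ on the open
unit disk and
\[
|D^\pi_j|\le\alpha_j,\qquad |N^\pi_j|\le2\sqrt C\,\alpha_j\qquad(j\ge0).
\]
Moreover, $D^\pi(\gamma)>0$ and
\begin{equation}\label{eq:kappa}
\kappa_\pi:=\frac{B}{D^\pi(\gamma)}\le
\min\Bigl\{10H^{C-1},\ \frac{A_C}{(1-\gamma\varrho_\pi)^{\lfloor C\rfloor-1}}\Bigr\}.
\end{equation}
\end{lemma}

The increments of the mean rewards thus obey an infinite autoregression whose
coefficients and forcing terms decay faster than any exponential. The data
need not identify these coefficients. The next lemma shows that this does not
matter.

\begin{lemma}[Stability of extrapolation]\label{lem:stable}
Suppose Assumption~\ref{ass}(i) holds and $n\ge\ell_0$. If
$\|\widehat G^\pi-G^\pi\|_L\le\Delta$, then
$|\widehat v^\pi-v^\pi|\le2H\kappa_\pi^2(\tau+\Delta)^2/\tau$.
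\end{lemma}

\subsection{Upper Bound for Policy Transfer}

\begin{theorem}[Transfer without a value model]\label{thm:upper}
Suppose Assumption~\ref{ass} holds, $n\ge\ell_0$ and $T\ge L$. Let
$\kappa=\sup_{\pi\in\Pi}\kappa_\pi$. Then Algorithm~\ref{alg} satisfies
\[
\E\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|\le8H\kappa^2\tau,
\qquad
\E\Reg(\widehat\pi)\le16H\kappa^2\tau .
\]
In particular,
\begin{equation}\label{eq:main}
\E[v^*-v^{\widehat\pi}]\le
\underbrace{\mathcal E}_{\substack{\text{task}\\\text{discrepancy}}}
+\ A_C\underbrace{H^{2\lfloor C\rfloor-1}}_{\text{extrapolation}}\;
\underbrace{L\sqrt m\,(1\vee\gamma^2m)^{L/2}}_{\text{importance weights}}\;
\underbrace{\sqrt{\ell/n}}_{\substack{\text{sparse}\\\text{correction}}}.
\end{equation}
\end{theorem}

Since $n/s=\neff\log(eq/s)$, we have
\begin{equation}\label{eq:ell}
\ell\le\ell_0\{3+\log(e\neff Lm^2)\}.
\end{equation}
Fix $C$, $m$ and $\gamma$. In the setting of Lemma~\ref{lem:sim}, equations
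\eqref{eq:L}, \eqref{eq:main} and \eqref{eq:ell} give
\[
\E[v^*-v^{\widehat\pi}]\le2C\bar gH\zeta+
\Bigl(\frac{s\log(eq/s)}{n}\Bigr)^{1/2-o(1)}.
\]
The first term is the estimation error of the sources. The second recovers the
sparse correction rate of \citet{Luo} up to a factor $\neff^{o(1)}$. It does
so without their conditions on smoothness, Bellman iterates or design
matrices. It also allows $n\ll q$ and leaves no iteration remainder.

If the chains mix, so that $\sup_\pi\varrho_\pi$ is bounded away from one,
then \eqref{eq:kappa} reduces the factor $H^{2\lfloor C\rfloor-1}$ to order
$H$. The algorithm need not know this. The theorem also covers partial
observation, because the state enters only through $\pi(X_t)$ and
$b(A_t\mid X_t)$.

\subsection{Minimax Optimality}

Let $\mathfrak R$ be the minimax value of $\E\Reg(\widehat\pi)$, over possibly
randomized rules with values in $\Pi$ and over targets satisfying
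Assumption~\ref{ass}. We take the worst case over the known objects
$\calX,\calA,b,\widehat Q,\xi$. Let $\mathfrak R_{\mathrm{ev}}$ be the
corresponding minimax absolute error for estimating $v^\pi$ for one given
policy.

\begin{theorem}[Minimax rate in the sample size]\label{thm:rate}
Fix $C>1$, an integer $m\ge2$, and $\gamma$ with $\gamma^2m>1$. Let $q\ge16s$,
$T\ge L$ and $\neff\to\infty$. Then
\[
\mathfrak R=\frac1{\sqrt{\neff}}\exp\Bigl\{\Bigl(\frac12+o(1)\Bigr)
\log(\gamma^2m)\,\frac{\log\neff}{\log\log\neff}\Bigr\},
\]
and EPT attains this rate. The same statement holds for
$\mathfrak R_{\mathrm{ev}}$, with $\neff=n$ throughout.
\end{theorem}

A bounded density therefore restores the exponent $1/2$ in \eqref{eq:is}, but
it does not restore the root-$n$ rate. Poor state coverage and slow mixing are
not the cause: all densities in the hard instances lie in $[1/2,3/2]$. The
rate can also be attained without knowing $C$. By the first bound in
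\eqref{eq:kappa}, it suffices to run EPT with $\log\log\neff$ in place of $C$,
which preserves \eqref{eq:L}.

\begin{theorem}[Minimax exponent of the horizon]\label{thm:horizon}
Fix $C\ge1$, an integer $m\ge2$, and $s\le q$. Let $d=\lfloor C\rfloor$. If
$H\ge2$ and $n\ge TH^{8(d-1)}$, then
\[
\min\{\mathfrak R,\mathfrak R_{\mathrm{ev}}\}\ge c_C\,\frac{H^{2d-1}}{\sqrt{nT}} .
\]
Consequently, if $H\to\infty$, $n=\lceil H^\beta\rceil$ for a fixed
$\beta>8(d-1)$, and $L\le T\le H^{o(1)}$, then both risks equal
$H^{2\lfloor C\rfloor-1+o(1)}n^{-1/2}$, and EPT attains this rate.
\end{theorem}

The exponent jumps at the integers. A region in which the chain can remain for
a long time must have $\lambda$-measure at least about $1/C$. There is room
for $\lfloor C\rfloor$ such regions, and each one after the first costs a
factor $H^2$.

\section{Conclusion}\label{sec:conc}

In a time-homogeneous environment with bounded densities and known
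randomization, a source decision rule can be corrected at a nearly parametric
rate with no model for target values. We have determined the remaining loss in
the sample size, and the power of the horizon at high accuracy.

The results are statistical. The search over $\Pi$ is combinatorial, the
constants grow exponentially with $C$, and we have not studied EPT
numerically. The hard instances are not smooth, so we leave open whether
H\"older continuity of arbitrarily low order removes the factor $n^{o(1)}$.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the Theoretical Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:sim}}

Since $\pi_\delta$ is greedy for $\widehat Q+\xi^\top\delta$,
\[
\max_aQ^{*(0)}(x,a)-Q^{*(0)}(x,\pi_\delta(x))
\le2\bar g\max_a|\widehat Q-\overline Q|(x,a).
\]
By the performance-difference identity, $v^*-v^{\pi_\delta}$ is the expected
discounted sum of the left side along a trajectory of $\pi_\delta$. Each $X_t$
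has density at most $C$, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:factor}}

We use the following classical result (\citealp{Carleman};
\citealp[Section XI.6]{DS}). Let $A$ be a Hilbert--Schmidt operator with
nonzero eigenvalues $\lambda_i$, listed with algebraic multiplicity. Then
$\sum_i|\lambda_i|^2\le\|A\|_{\mathrm{HS}}^2$. The function
$D(z)=\prod_i(1-z\lambda_i)e^{z\lambda_i}$ is entire, and $D(z)(I-zA)^{-1}$
extends to an entire operator-valued function. They satisfy
\begin{equation}\label{eq:carleman}
|D(z)|\le e^{|z|^2\|A\|_{\mathrm{HS}}^2/2},\qquad
\|D(z)(I-zA)^{-1}\|\le e^{(1+|z|^2\|A\|_{\mathrm{HS}}^2)/2}.
\end{equation}

\medskip\noindent\textbf{Step 1: The transition operator.}
Fix $\pi$ and omit it from the notation. On $L_2(\lambda)$, let
\[
\calP f(x)=\int\rho(y\mid x,\pi(x))f(y)\,\lambda(dy).
\]
A probability density bounded by $C$ has squared $L_2$ norm at most $C$. Hence
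$\|\calP\|_{\mathrm{HS}}^2\le C$ and $\|\calP f\|_\infty\le\sqrt C\|f\|_2$. As
$\calP$ does not increase the supremum norm, $\|\calP^t\|\le\sqrt C$ for all
$t$.

Let $M$ be the orthogonal projection onto constants, and put
$\calP_0=(I-M)\calP$. From $\calP1=1$ we get $\|M\calP\|_{\mathrm{HS}}\ge1$
and $\calP_0M=0$. Therefore
\[
\|\calP_0\|_{\mathrm{HS}}^2
=\|\calP\|_{\mathrm{HS}}^2-\|M\calP\|_{\mathrm{HS}}^2\le C-1,
\qquad \calP_0^t=(I-M)\calP^t\quad(t\ge1).
\]
In particular, the spectral radius $\varrho$ of $\calP_0$ is at most one.

\medskip\noindent\textbf{Step 2: Coefficient bounds.}
Let $\nu_1$ be the density of $X_1$ under $\pi$, and set
$f(x)=r(x,\pi(x))-1/2$. Since $\nu_1-\nu$ is orthogonal to constants,
\[
\mu_{t+1}-\mu_t=\int(\nu_1-\nu)\,\calP^tf\,d\lambda
=\int(\nu_1-\nu)\,\calP_0^tf\,d\lambda\qquad(t\ge0).
\]
Thus, for $|z|<1$,
\[
G(z)=\mu_0+z\int(\nu_1-\nu)\,(I-z\calP_0)^{-1}f\,d\lambda .
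\]
Let $D$ be the function in \eqref{eq:carleman} for $A=\calP_0$. Then $N=DG$
extends to an entire function. Both have real coefficients because $\calP_0$
is a real operator. We have $\|\nu_1-\nu\|_2\le\sqrt{2C}$, $\|f\|_2\le1/2$ and
$e^{1/2}|z|\le e^{|z|^2/2}$. So \eqref{eq:carleman} gives
\[
|D(z)|\le e^{C|z|^2/2},\qquad
|N(z)|\le(1+\sqrt{C/2})\,e^{C|z|^2/2}\le2\sqrt C\,e^{C|z|^2/2}.
\]
Cauchy's estimates now give the coefficient bounds, because
\begin{equation}\label{eq:alpha}
\alpha_j=\inf_{R>0}e^{CR^2/2}R^{-j}.
\end{equation}

\medskip\noindent\textbf{Step 3: The value of $D$ at $\gamma$.}
We have $D(0)=1$, and $D$ has no zero in $[0,1)$. Hence $D(\gamma)>0$. Taking
$R=\sqrt2\gamma$ in \eqref{eq:alpha} shows that $B\le3.5e^{C\gamma^2}$. For
$|w|<1$,
\begin{equation}\label{eq:factorlow}
|(1-w)e^w|\ge\exp\Bigl(-\sum_{j\ge2}\frac{|w|^j}{j}\Bigr)
\ge\max\Bigl\{1-|w|,\ \exp\Bigl(-\frac{|w|^2}{2(1-|w|)}\Bigr)\Bigr\}.
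\end{equation}
Since $\sum_i|\lambda_i|^j\le C-1$ for $j\ge2$, the first inequality gives
$D(\gamma)\ge(e^\gamma/H)^{C-1}$. Hence
$B/D(\gamma)\le3.5e^\gamma H^{C-1}\le10H^{C-1}$.

For the other bound, order the eigenvalues by decreasing modulus and let
$d=\lfloor C\rfloor$. For $i\ge d$, we have
$|\lambda_i|\le\omega:=\sqrt{(C-1)/d}<1$. Use the first term of the maximum in
\eqref{eq:factorlow} for $i<d$, and the second for $i\ge d$. This gives
\[
D(\gamma)\ge(1-\gamma\varrho)^{d-1}\exp\Bigl\{-\frac{C-1}{2(1-\omega)}\Bigr\},
\]
and \eqref{eq:kappa} follows. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

\noindent\textbf{Step 1: A tail bound.}
Taking $R^2=j/(2C)$ in \eqref{eq:alpha} gives
$\alpha_i\alpha_{j-i}\le(2eC/j)^{j/2}$. Since $L\ge22C\ge22$, the number
$x=(2eC/L)^{1/2}$ is at most $1/2$, and $16\sqrt C(L+1)\le2^{L/2}$. Therefore
\begin{equation}\label{eq:tail}
4\sqrt C\sum_{j\ge L}\sum_{i=0}^j\alpha_i\alpha_{j-i}
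\le16\sqrt C(L+1)x^L\le\Bigl(\frac{11C}{L}\Bigr)^{L/2}
\le\neff^{-1/2}\le\tau .
\end{equation}
In particular, $\sum_{j\ge L}\alpha_j\le\tau$.

\medskip\noindent\textbf{Step 2: The objective controls the error.}
Let $(U,W,\sigma)$ be feasible for \eqref{eq:lp}, with objective value $J$.
Consider the entire function $F=WD-UN$. As power series,
\[
F=D\,(W-U\widehat G)+D\,U\,(\widehat G-G).
\]
Since $\|D\|_L\le B$ and $\|U\|_L\le\sigma B$,
\[
\|F\|_L\le B\|W-U\widehat G\|_L+B^2\sigma\Delta .
\]
The coefficient bounds on $W,D,U,N$ and \eqref{eq:tail} give
$\sum_{j\ge L}\gamma^j|F_j|\le\sigma\tau\le B^2\sigma\tau$. Adding the two
bounds and using $B\sigma\le J/\tau$, we obtain
$|F(\gamma)|\le BJ(1+\Delta/\tau)$. Because $U(\gamma)=1$, we have
$F(\gamma)=D(\gamma)\{W(\gamma)-G(\gamma)\}$. Hence
\begin{equation}\label{eq:cert}
|W(\gamma)-G(\gamma)|\le\kappa_\pi J\,(\tau+\Delta)/\tau .
\end{equation}

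\medskip\noindent\textbf{Step 3: The minimum is small.}
First suppose $\tau>D(\gamma)/2$. Then $2\kappa_\pi^2\tau>B^2/D(\gamma)\ge1$,
since $B\ge\max\{1,D(\gamma)\}$. The lemma then holds because
$\widehat v^\pi$ and $v^\pi$ lie in $[0,H]$.

Otherwise, let $\widetilde D,\widetilde N$ be the truncations of $D,N$ to
degree less than $L$. Step 1 gives $\widetilde D(\gamma)\ge D(\gamma)/2$. The
point
\[
\sigma=1/\widetilde D(\gamma),\qquad U=\sigma\widetilde D,\qquad W=\sigma\widetilde N
\]
is feasible, and
$\|U\widehat G-W\|_L=\sigma\|D(\widehat G-G)\|_L\le\sigma B\Delta$. The
minimum in \eqref{eq:lp} is thus at most $2\kappa_\pi(\tau+\Delta)$. Insert
this into \eqref{eq:cert} and multiply by $H$. Clipping cannot increase the
error. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\noindent\textbf{Step 1: Counting policies.}
Fix a support of size $s$. The actions of $\pi_\delta$ at $nL$ given states
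are determined by the signs of $M\le nLm^2/2$ affine functions of
$\delta\in\mathbb R^s$. These have at most $\sum_{i\le s}2^i\binom Mi$ sign
patterns, zeros included. Hence the number of action patterns of $\Pi$ on the
sample is at most
\[
\mathcal N=(eq/s)^s(enLm^2/s)^s ,
\]
and $\log(\sqrt2\mathcal N)\le\ell$.

\medskip\noindent\textbf{Step 2: Uniform error of importance sampling.}
Fix $t<L$, and let $Y_i^\pi$ be the $i$th summand in \eqref{eq:muhat}. It lies
in $[0,m^{t+1}]$ and has mean $\mu_t^\pi\le1$. Put
\[
S=\sup_{\pi\in\Pi}\Bigl|\frac1n\sum_iY_i^\pi-\mu_t^\pi\Bigr|,\qquad x=(\E S^2)^{1/2}.
\]
Let $\epsilon_i$ be independent random signs. Given the data, each
$Z^\pi=n^{-1}\sum_i\epsilon_iY_i^\pi$ is sub-Gaussian with variance proxy
\[
n^{-2}\sum_i(Y_i^\pi)^2\le V:=m^{t+1}(1+S)/n .
\]
Thus $\E_\epsilon\exp\{(Z^\pi)^2/(4V)\}\le\sqrt2$, and Jensen's inequality
gives $\E_\epsilon\max_\pi(Z^\pi)^2\le4V\ell$. By symmetrization,
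\[
x^2\le4\,\E\max_\pi(Z^\pi)^2\le16m^{t+1}\ell(1+x)/n .
\]
The clipped estimates have error at most $\min(1,S)$, and
$\min(1,x)^2\le2x^2/(1+x)$. Therefore
\[
\Bigl(\E\sup_{\pi\in\Pi}|\widehat\mu_t^\pi-\mu_t^\pi|^2\Bigr)^{1/2}
\le6\sqrt{m^{t+1}\ell/n}.
\]

\medskip\noindent\textbf{Step 3: From early rewards to regret.}
Let $\Delta=2\sum_{t<L}\gamma^t\sup_\pi|\widehat\mu_t^\pi-\mu_t^\pi|$. Then
$\|\widehat G^\pi-G^\pi\|_L\le\Delta$ for every $\pi\in\Pi$, and Minkowski's
inequality gives $\E\Delta^2\le\tau^2$. By Lemma~\ref{lem:stable},
\[
\E\sup_{\pi\in\Pi}|\widehat v^\pi-v^\pi|
\le2H\kappa^2\,\E(\tau+\Delta)^2/\tau\le8H\kappa^2\tau .
\]
The regret of $\widehat\pi$ is at most twice this supremum. Finally,
\eqref{eq:main} follows from \eqref{eq:kappa} and $\varrho_\pi\le1$. \qed

\subsection{Hiding a Finite State Component}

Both lower bounds use $m$ actions, the uniform behavior policy and
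$\widehat Q=0$. They also use a random encoding of states, as in
\citet{Sekhari} and \citet{Foster}.

\begin{lemma}\label{lem:hide}
Consider a prior on finitely many MDPs with finite state space
$\calO\times\calZ$, whose initial and transition densities with respect to the
uniform measure are at most $C$. Suppose the features and the policy to be
evaluated depend only on the $\calO$ component. Then $\mathfrak R$ and
$\mathfrak R_{\mathrm{ev}}$ are at least the corresponding Bayes risks in the
experiment where the $\calZ$ component is not observed.
\end{lemma}

\begin{proof}
Split $[0,1)$ into $M|\calZ|$ equal cells. Let $\chi$ assign exactly $M$ cells
to each $z\in\calZ$. At every visit, replace $z$ by a fresh uniform point of
its cells. For each $\chi$, this gives an MDP on $\calO\times[0,1)$ with the
same density bounds. Policies that depend only on $\calO$ keep their values.

Now draw $\chi$ uniformly, and condition on the original trajectories. With
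probability at least $1-n^2(T+1)^2/M$, no cell is visited twice. On that
event, the law of the sequence of cells is invariant under permutations of the
cells. It is therefore uniform over sequences without repetition. Independent
uniform points of $[0,1)$ have these same two properties. So the encoded
coordinates are within total variation $n^2(T+1)^2/M$ of independent noise. The
loss is at most $H$, and letting $M\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

The upper bound follows from Theorem~\ref{thm:upper}, \eqref{eq:L} and
\eqref{eq:ell}. For a single policy $\pi$, apply it with $s=q=1$, $\xi=0$ and
$\widehat Q(x,a)=\mathbf 1\{a=\pi(x)\}$. We turn to the lower bound.

\medskip\noindent\textbf{Step 1: A packing of sparse corrections.}
Let $w=\lfloor q/s\rfloor\ge16$ and $\calO=[s]\times\{-1,1\}^w$. For
$o=(\iota,y)$, $i\in[s]$ and $j\in[w]$, put
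\[
\xi_{ij}(o,a)=y_j\mathbf 1\{\iota=i,\ a=1\}.
\]
Set the remaining features to zero. For $h\in[w]^s$, the correction with ones
at the positions $(i,h_i)$ gives a policy $\pi_h\in\Pi$. It takes action $1$
if $y_{h_\iota}=1$, and action $2$ otherwise.

Let $\calH\subseteq[w]^s$ be a maximal set whose pairwise Hamming distances
exceed $s/2$. A ball of radius $s/2$ has at most $2^sw^{s/2}$ points, so
$|\calH|\ge w^{s/4}$. Hence $\log|\calH|\ge\ell_0/8$. Also $|\calH|\ge4$,
using $\calH=[w]$ when $s=1$. For distinct $h,h'\in\calH$, the policies
$\pi_h$ and $\pi_{h'}$ disagree on more than a quarter of $\calO$.

\medskip\noindent\textbf{Step 2: A bounded kernel that carries a delayed signal.}
Fix $k\ge1$, and put $\eta=\min\{1/2,C-1\}$. On
$\calZ=\{-1,1\}\times\mathbb Z_{2k+3}$, define
\[
\phi_j(\epsilon,u)=\epsilon\cos\frac{2\pi ju}{2k+3},\qquad 1\le j\le k+1 .
\]
Under the uniform measure, these functions are orthogonal with mean square
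$1/2$. Each of them, and each product of three of them, has mean zero because
it is odd in $\epsilon$.

By \citet{Rudin}, there are signs $\omega_j$, the Rudin--Shapiro signs, with
$|\sum_{j=1}^k\omega_je^{ijx}|\le5\sqrt k$ for all real $x$. Define
\[
\mathcal K(z,z')=1+\frac{\eta}{5\sqrt k}\sum_{j=1}^k\omega_j\phi_j(z)\phi_{j+1}(z').
\]
The identity
\[
\cos(jx)\cos((j+1)y)=\tfrac12\operatorname{Re}\bigl\{e^{iy}(e^{ij(y+x)}+e^{ij(y-x)})\bigr\}
\]
shows that $|\mathcal K-1|\le\eta$. Thus $\mathcal K$ is a transition density
bounded by $C$.

Model $h\in\calH$ is defined as follows. The components $O_t$ are independent
and uniform. The component $Z_0$ has density $1+\eta\phi_1$. If
$A_t=\pi_h(O_t)$, then $Z_{t+1}$ has density $\mathcal K(Z_t,\cdot)$, and
otherwise it is uniform. Given the states, the rewards are independent
Bernoulli variables with means
\[
\tfrac12\{1+\theta\,\omega_1\cdots\omega_k\,\phi_{k+1}(Z_t)\},\qquad\theta\in[0,1].
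\]

\medskip\noindent\textbf{Step 3: The observed law.}
Suppose the actions come from $b$ or from a policy in $\Pi$, and condition on
all pairs $(O_t,A_t)$. Let $I_t$ indicate that $A_j=\pi_h(O_j)$ for all $j<t$,
and put $Y_t=2R_t-1$. Let $f_t$ be the joint density of
$(Y_0,\dots,Y_{t-1},Z_t)$ with respect to the uniform measure, viewed as a
function of $Z_t$. To obtain $f_{t+1}$, multiply $f_t$ by
$1+Y_t\theta\omega_1\cdots\omega_k\phi_{k+1}$ and integrate against the
transition density. We claim that
\[
f_t=1+I_t\,\eta\Bigl(\frac{\eta}{10\sqrt k}\Bigr)^t\omega_1\cdots\omega_t\,\phi_{t+1}
\qquad(0\le t\le k).
\]
Indeed, for $t<k$ the multiplication adds multiples of $\phi_{k+1}$ and
$\phi_{t+1}\phi_{k+1}$. Both are orthogonal to $1,\phi_1,\dots,\phi_k$, so the
transition removes them. The kernel $\mathcal K$ sends $\phi_{t+1}$ to
$\eta\omega_{t+1}\phi_{t+2}/(10\sqrt k)$, and the uniform kernel sends it to
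zero. This proves the claim by induction.

At $t=k$, the term $\phi_{k+1}^2$ contributes its mean $1/2$. Hence
\[
f_{k+1}=1+I_k\varepsilon Y_k,\qquad
\varepsilon=\frac{\theta\eta}{2}\Bigl(\frac{\eta}{10\sqrt k}\Bigr)^k .
\]
This is constant in $z$, and later steps leave it unchanged. So the rewards
are independent fair coins, except that $R_k$ has mean $(1+I_k\varepsilon)/2$.

There are two consequences. First, in model $h$, every $\pi\in\Pi$ has value
\begin{equation}\label{eq:val}
v^\pi=\frac H2+\frac{\gamma^k\varepsilon}{2}\,\P\{\pi(O)=\pi_h(O)\}^k .
\end{equation}
Second, $I_k=1$ has probability $m^{-k}$ under $b$. The Kullback--Leibler
divergence from the observed law in model $h$ to the law with $\theta=0$ is
therefore at most $nm^{-k}\varepsilon^2$, for every $T$. The latter law does
not depend on $h$.

\medskip\noindent\textbf{Step 4: Fano's inequality.}
Let $k$ be the largest integer with $(100mk/\eta^2)^k\le8\eta^2\neff$. Then
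$k=(1+o(1))\log\neff/\log\log\neff$, and some $\theta\le1$ gives
$\varepsilon^2=m^k/(32\neff)$. Under the uniform prior, the mutual information
between $h$ and the observations is at most $\ell_0/32\le\frac14\log|\calH|$.
Since $|\calH|\ge4$, Fano's inequality shows that every estimate of $h$ is
wrong with probability at least $1/4$.

A policy can be within disagreement $1/8$ of at most one $\pi_h$. By
\eqref{eq:val}, a larger disagreement with the true $\pi_h$ costs regret at
least $\gamma^k\varepsilon/16$. Lemma~\ref{lem:hide} now gives
\[
\mathfrak R\ge\frac{\gamma^k\varepsilon}{64}
=\frac{(\gamma^2m)^{k/2}}{64\sqrt{32\,\neff}} .
\]
For evaluation, set $\neff=n$, fix $h$, and compare this $\theta$ with
$\theta=0$. The divergence is at most $1/32$, and the values of $\pi_h$ differ
by $\gamma^k\varepsilon/2$. The two-point bound gives the same rate. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}

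\noindent\textbf{Step 1: Two models whose early rewards nearly agree.}
Let $p=2d-2$, let $\calO$ be a single point, and let
$\calZ=\{0,\dots,d-1\}$. Every distribution on $\calZ$ has density at most
$d\le C$. The only nonzero feature is $\mathbf 1\{a=1\}$, so $\Pi$ consists of
the constant policies $1$ and $2$.

We define two models, indexed by $\pm$, each with a uniform initial state. For
$z\ge1$, put $j_+(z)=z$ and $j_-(z)=z+d-1$. Under action $1$, state $0$ is
absorbing. A state $z\ge1$ is kept with probability $\gamma^{j_\pm(z)}$ and
otherwise moves to $0$. The reward for action $1$ is Bernoulli with mean
$1/2+\theta\psi_\pm(z)$. Here $\psi_+(0)=1$, $\psi_-(0)=0$ and, for $z\ge1$,
\[
\psi_+(z)=1+d(-1)^{j_+(z)}\binom p{j_+(z)},\qquad
\psi_-(z)=-d(-1)^{j_-(z)}\binom p{j_-(z)} .
\]
Let $\Psi=1+d2^p$, which bounds $|\psi_\pm|$. We will choose
\begin{equation}\label{eq:theta}
0<\theta\le H^{-p}/(8\Psi T).
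\end{equation}
After $t$ steps of action $1$ from a uniform state, the binomial theorem gives
\begin{equation}\label{eq:binom}
\E_+\psi_+(Z_t)-\E_-\psi_-(Z_t)
=\sum_{j=0}^p(-1)^j\binom pj\gamma^{jt}=(1-\gamma^t)^p ,
\end{equation}
with the convention $0^0=1$. Let $v_\pm$ be the values of the constant policy
$1$. For $H\ge2$, the terms with $t\ge\lceil H\rceil$ show that
\[
v_+-v_-=\theta\sum_{t\ge0}\gamma^t(1-\gamma^t)^p\ge2^{-p-3}\theta H .
\]
In both models, every other action redraws the state uniformly and pays an
independent Bernoulli reward with mean $(v_++v_-)/(2H)$. Policy $1$ is then
better in model $+$, and policy $2$ is better in model $-$. The wrong choice
has regret $(v_+-v_-)/2$.

\medskip\noindent\textbf{Step 2: The divergence between the models.}
Condition on the actions. The maximal runs of action $1$ start from uniform
states and are independent. Rewards outside these runs have the same law in
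both models. For a run of length $l$, the signs $y_t=2R_t-1$ have density
\[
f_\pm(y)=\E_\pm\prod_{t<l}\{1+2\theta y_t\psi_\pm(Z_t)\}
\]
with respect to the uniform measure. By \eqref{eq:theta},
$2\theta\Psi l\le1/4$. So $f_\pm\ge3/4$, and the terms of degree at least two
in $\theta$ contribute at most $(2\theta\Psi l)^2$ to each density. Now use
\eqref{eq:binom}, $1-\gamma^t\le t/H$ and $\theta\le H^{-p}$ to get
\[
|f_+-f_-|\le2\theta l(l/H)^p+8\theta^2\Psi^2l^2\le10\Psi^2\theta H^{-p}l^{p+2}.
\]
The Kullback--Leibler divergence for the run is at most its chi-square
divergence, which is at most $4/3$ times the square of this bound. The
expected number of runs of length $l$ in a trajectory is at most $T2^{-l}$.
Summing over $l$ and over trajectories, the total divergence is at most
$A_1nT\theta^2H^{-2p}$, where $A_1$ depends only on $d$.

\medskip\noindent\textbf{Step 3: The two-point bound.}
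Take $\theta=H^p/\sqrt{A_2nT}$ with $A_2=\max\{2A_1,64\Psi^2\}$. The
hypothesis $n\ge TH^{4p}$ gives \eqref{eq:theta}. The divergence is at most
$1/2$, so by Pinsker's inequality every test between the models has average
error at least $1/4$. By Lemma~\ref{lem:hide}, both risks are at least
\[
\frac{v_+-v_-}{8}\ge c_C\,\frac{H^{p+1}}{\sqrt{nT}}=c_C\,\frac{H^{2d-1}}{\sqrt{nT}} .
\]
Finally, let $n=\lceil H^\beta\rceil$ and $L\le T\le H^{o(1)}$. The hypothesis
on $n$ holds for large $H$. By \eqref{eq:L} and \eqref{eq:ell},
$\tau=H^{o(1)}n^{-1/2}$. Theorem~\ref{thm:upper} and \eqref{eq:kappa} then
give the matching upper bound. \qed

\end{document}
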